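# Heavy eigenvalues of a matrix in the multi-pass streaming model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andoni and Nguyễn showed that the top $k$ eigenvalues of an $n\times n$ matrix can be estimated in one pass, up to relative error $\epsilon$ and a tail term, using about $k^2/\epsilon^4$ words. We determine how far this can be improved by adaptivity or by a constant number of additional passes.

Let $C$ be a large constant, $k\ge C$ and $\epsilon\le 1/100$. For $n\ge Ck/\epsilon^2$, we show that $\Omega(k^2/\epsilon^2)$ linear measurements are necessary even if each one is chosen adaptively. For $n\ge (k/\epsilon)^C$, we show that a $p$-pass turnstile algorithm needs $\Omega(k^2\epsilon^{-2}\log n/p)$ bits. Both bounds hold for symmetric matrices of rank at most $k$ whose nonzero singular values are within a factor 2 of each other.

Two passes and $O(k^2/\epsilon^2)$ words suffice, not counting random bits. Hence the first bound is tight, and so is the second for every constant $p\ge2$.

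## 1 Introduction

A large matrix is often available only as a stream of updates to its entries. Its eigenvectors are then too long to store in small space, but its eigenvalues need not be. Andoni and Nguyễn [AN13] showed that a random bilinear sketch, of side $O(k/\epsilon^2+\log n)$, determines the top $k$ eigenvalues up to relative error $\epsilon$ and a term that depends on the remaining spectrum. They viewed this as a heavy hitters problem for the spectrum, and pointed out one difference from heavy hitters for vectors: the space grows as $k^2$ instead of $k$.

Their evidence that $k^2$ is necessary is a one-pass lower bound for rank [CW09]. Later bounds, which also capture a dependence on $\epsilon$, are for measurements fixed in advance [LW16, NSW22]. These restrictions matter, because spectral algorithms are usually iterative. For constant $\epsilon$, power iteration on the sketch finds the largest singular value of a rank-$k$ matrix with $O(k)$ words and $O(\log k)$ passes. It also solves the hard instances of [LW16], which hide one large singular value in noise. One might therefore hope that a few passes bring the whole problem close to the cost of heavy hitters for vectors.

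In this paper we show that they do not. Our hard instance has no hidden outlier. Its singular values form two separated clusters, and the difficulty is to tell exactly how many lie in each.

### 1.1 Results

We prove the lower bounds for a weak form of the problem. Write $s_i(A)$ for the $i$-th largest singular value of $A$.

**Definition 1.1.** *In the $(k,\epsilon)$-spectrum problem, the input is a symmetric $n\times n$ matrix $A$ of rank at most $k$, whose nonzero singular values are within a factor 2 of each other. The output is a list $\tilde s_1,\dots,\tilde s_k$ with $|\tilde s_i-s_i(A)|\le\epsilon s_1(A)$ for all $i\le k$.*

The tail terms vanish on these inputs, so both the $\ell_1$ and the $\ell_2$ heavy eigen-hitters of [AN13, Theorems 1.1 and 1.2] solve this problem. Below, $C$ is a sufficiently large absolute constant.

**Theorem 1.1. (Adaptive measurements)** *Let $k\ge C$, $0<\epsilon\le1/100$ and $n\ge Ck/\epsilon^2$. Any algorithm that solves the $(k,\epsilon)$-spectrum problem with probability at least $5/9$ makes $\Omega(k^2/\epsilon^2)$ linear measurements. This holds even if the measurements are exact and each depends on all earlier answers.*

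**Theorem 1.2. (Multi-pass streams)** *Let $k\ge C$, $0<\epsilon\le1/100$ and $n\ge(k/\epsilon)^C$. Suppose that a turnstile algorithm with $p$ passes and $S$ bits of memory solves the $(k,\epsilon)$-spectrum problem with probability at least $5/9$. Then*
$$pS=\Omega(k^2\epsilon^{-2}\log n).$$
*This holds even for streams of at most $n$ integer updates, each of magnitude at most $n$.*

Even for $p=1$, this exceeds the $\Omega(k^2)$ bound quoted in [AN13] by a factor of $\epsilon^{-2}\log n$.

We complement the lower bounds with a simple algorithm for general matrices. Let $\mathrm{tail}_1=\sum_{i>k}s_i(A)$ and $\mathrm{tail}_2^2=\sum_{i>k}s_i(A)^2$. For symmetric $A$, let $\lambda_i^+(A)$ be its $i$-th largest positive eigenvalue, or $0$ if there is none, and let $\lambda_i^-(A)=\lambda_i^+(-A)$.

**Theorem 1.3. (Two passes suffice)** *Let $1\le k\le n$ and $\epsilon\in(0,1)$. Each of the following guarantees can be achieved for all $i\le k$ simultaneously, with probability at least $5/9$, by $O(k^2/\epsilon^2)$ linear measurements made in two passes.*

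*(a) For any $n\times n$ matrix $A$: $\ |\tilde s_i^2-s_i(A)^2|\le\epsilon s_i(A)^2+\mathrm{tail}_2^2/k$.*

*(b) For symmetric $A$: $\ |\tilde\lambda_i^\pm-\lambda_i^\pm(A)|\le\epsilon\lambda_i^\pm(A)+\mathrm{tail}_1/k$.*

*On streams of $\mathrm{poly}(n)$ integer updates of magnitude $\mathrm{poly}(n)$, the space is $O(k^2\epsilon^{-2}\log(n/\epsilon))$ bits, not counting the random string.*

Thus, in the ranges of Theorems 1.1 and 1.2, heavy eigen-hitters take $\Theta(k^2/\epsilon^2)$ adaptive measurements, and $\Theta(k^2\epsilon^{-2}\log n)$ bits for every constant number $p\ge2$ of passes.

The lower bounds also apply to additive error. Use them with accuracy $1/100$ and $k=\lfloor(100\epsilon)^{-2}\rfloor$, and note that $\|A\|_F\le\sqrt k\,s_1(A)$.

**Corollary 1.1.** *Let $\epsilon$ be below a small absolute constant. Consider estimating all eigenvalues of a symmetric matrix to within $\epsilon\|A\|_F$, with probability at least $5/9$. This takes $\Omega(\epsilon^{-4})$ adaptive linear measurements if $n\ge C\epsilon^{-2}$. It takes $\Omega(\epsilon^{-4}\log n/p)$ bits in $p$ turnstile passes if $n\ge\epsilon^{-C}$.*

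So the non-adaptive sketch of dimension $O(\epsilon^{-4})$ due to Swartworth and Woodruff [SW23] is optimal among all adaptive linear measurements.

Our streams use deletions. We make no claim about insertion-only streams, two-party protocols, or the residual error problem of [AN13].

### 1.2 Related work

**Non-adaptive sketches.** Li and Woodruff [LW16] proved that $\Omega(k^2/\epsilon^2)$ non-adaptive measurements are needed for the operator norm of a $(k/\epsilon^2)\times k$ matrix. This is the closest earlier result, and our instance has the same shape. Li, Lin and Woodruff [LLW24] derived the same bound for the residual error. For error $\epsilon\|A\|_F$, a non-adaptive $\Omega(\epsilon^{-4})$ bound follows from [LW16, NSW22].

**Adaptive queries.** For error $\epsilon\|A\|_F$, Swartworth and Woodruff [SW23] showed that $\Omega(\epsilon^{-2})$ adaptive matrix-vector products are needed. They compare Wishart matrices of nearby ranks, and we borrow this choice of hypotheses. Their proof uses rotational invariance to reduce to non-adaptive queries, a step that is not available for general measurements. Kacham and Woodruff [KW23] do treat general adaptive measurements, but they bound the number of rounds, and their instances are easy with $O(\log n)$ rounds. The adaptive lower bounds of Menand, Waingarten and Woodruff [MWW26] concern queries to individual entries.

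**Rank.** Over finite fields, rank has quadratic randomized communication complexity [LSWW14, SS24]. Chen et al. [CKP+21] proved an $n^{2-o(1)}$ space bound for rank with $o(\sqrt{\log n})$ passes. These results do not concern matrices with a spectral gap. Zhang, Wainwright and Jordan [ZWJ15] studied counting the eigenvalues above a gap. They gave a quadratic deterministic lower bound, and a nearly linear randomized protocol for an approximate count. Our bounds concern the exact count and allow randomization.

**Streams and sketches.** General reductions from streaming algorithms to linear sketches appear in [LNW14, AHLW16]. They need extremely long streams, and we do not use them.

### 1.3 Techniques

Our input is Gaussian noise plus a sum $M$ of $r\approx k/10$ independent rank-one spikes. We show that an algorithm cannot reliably distinguish $r$ spikes from both $r-1$ and $r+1$. A comparison with two neighbouring distributions also underlies the Gap-Hamming bound of [CR12].

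Fix a transcript of the algorithm. Let $a(M)$ be the factor by which its likelihood changes, on average, when a fresh spike is added to $M$. Such ratios are the basic objects of the cavity method [ASS03]. If the transcript rules out $r+1$ spikes, then $a(M)$ is tiny. If it rules out $r-1$ spikes, then $a(M-\Delta_1)$ is huge, where $\Delta_1$ is one of the spikes present.

Our main contribution is to show that these two things cannot both happen. The log-likelihood is quadratic in $M$, so removing $\Delta_1$ changes the effect of a new spike only through one bilinear term. The measurements may depend on $M$ in any way. However, they cannot depend on how $M$ is split into spikes, and this splitting is invariant under the orthogonal group $O(r)$. Averaging over the group controls the bilinear term without following the algorithm round by round.

For streams, we present the matrix as a sum of many Gaussian increments. A record of the memory at regular intervals then has a nearly quadratic log-likelihood. We bound its Fisher information by the memory size, as in distributed estimation [BHÖ20]. Choosing the interval length well gains the factor $\log n$. The idea of charging information to different time scales comes from work on the coin problem and on frequency moments [BGW20, BGL+24, BZ25].

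## 2 Preliminaries

We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The best rank-$q$ approximation of $B$ is $B_q$. For a symmetric operator $\Gamma$ on a space of matrices with $0\preceq\Gamma\preceq I$, put $\|Y\|_\Gamma^2=\langle Y,\Gamma(Y)\rangle$. Then
$$\|\Gamma(Y)\|_F\le\|Y\|_\Gamma\le\|Y\|_F.$$
Mutual information is measured in nats.

A linear measurement of $A$ is a number $\langle Q,A\rangle$. A turnstile stream consists of updates $A_{ij}\leftarrow A_{ij}+\delta$, starting from $A=0$. A streaming algorithm reads the same stream in every pass. It has free access to a random string and to its position in the stream, and it computes its output from the final memory and the random string. All resource bounds are worst-case.

We use four facts. The second and third are proved in Appendix A.

**Fact 2.1.** [DS01] *For $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+u$ of $\sqrt a$, with probability at least $1-2e^{-u^2/2}$.*

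**Fact 2.2.** *If $w$ is a uniformly random unit vector in $\mathbb R^r$ and $\|B\|_F\le r/4$, then $\mathbb E\,e^{w^TBw}\le e^{\operatorname{tr}(B)/r+1}$.*

**Fact 2.3.** *Let $G$ be a standard Gaussian vector independent of $\Theta_0$, and let $\Theta$ be any random variable. Then $\mathbb E\,|\mathbb E[G\mid\Theta_0,\Theta]|^2\le2I(G;\Theta\mid\Theta_0)$.*

**Fact 2.4.** [CNW16] *Let $\gamma\in(0,1/2)$ and $q\ge1$. Let $G$ have $t\ge Cq/\gamma^2$ rows and independent uniform $\pm1/\sqrt t$ entries. For any fixed $B$, with probability at least $0.99$,*
$$\|B^TG^TGB-B^TB\|\le\gamma\big(\|B\|^2+\|B\|_F^2/q\big).$$

## 3 Lower bound for adaptive measurements

In this section we prove Theorem 1.1, through a lemma that also applies to streams. We prove both lower bounds with $2k$ in place of $k$, which affects only constants. Throughout, $k$ is sufficiently large and
$$\alpha=100\epsilon\le1,\qquad N=\lceil4k/\epsilon^2\rceil,\qquad r=\lfloor k/10\rfloor,\qquad d=Nk,\qquad R=d^2.$$
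We often use that $\alpha^2N=O(k)$.

A *spike* is a matrix $\sqrt\alpha\,xu^T$, where $x\sim\mathcal N(0,I_N)$ and $u\sim\mathcal N(0,I_k/k)$ are independent. Let $\nu$ be its law. Under the distribution $P_\ell$, we draw independent spikes $\Delta_i=\sqrt\alpha\,x_iu_i^T$ for $i\le\ell$, and an independent $N\times k$ standard Gaussian matrix $Z$. We set
$$M=\sum_{i\le\ell}\Delta_i=\sqrt\alpha\,XU^T,\qquad A=M+Z.$$
Here $X$ and $U$ have columns $x_i$ and $u_i$. Since $\mathbb E\|M\|_F^2\le d$ for $\ell\le k$, we have $\Pr[\|M\|_F>R]\le d^{-3}$.

The algorithm is given $\mathrm{sym}(A)=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$, padded with zeros to size $n\times n$. This matrix has each singular value of $A$ twice. We first show that solving the spectrum problem counts the spikes.

**Lemma 3.1.** *Let $\ell\in\{r-1,r,r+1\}$. With probability $1-e^{-\Omega(k)}$ under $P_\ell$, we have $\|U\|\le2$ and $\|A\|\le2\sqrt N$, and the following holds for every $\tilde A$ with $\|\tilde A-A\|\le1$. The matrix $\mathrm{sym}(\tilde A)$ is a valid input to the $(2k,\epsilon)$-spectrum problem, and every correct output has exactly $2\ell$ values above $(1+\alpha/20)\sqrt N$.*

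*Proof.* Given $U$, we can write $A=G(I+\alpha UU^T)^{1/2}$ with $G$ standard Gaussian. By Fact 2.1, with the stated probability, the singular values of $U$ lie in $[1/2,3/2]$ and those of $G/\sqrt N$ lie in $1\pm\alpha/100$. Also $(1-\alpha/100)\sqrt{1+\alpha/4}\ge1+\alpha/10$.

Hence $A/\sqrt N$ has $\ell$ singular values in $[1+\alpha/10,\,1.85]$, and the other $k-\ell$ lie in $1\pm\alpha/100$. Passing to $\tilde A$ moves these values by at most $\alpha/100$. The permitted error moves them by at most $2\epsilon=\alpha/50$. ∎

### 3.1 Observations

An *observation* is a randomized map from $A$ to a transcript $\tau$, whose randomness is independent of $(X,U,Z)$. We assume that when $A=M+Z$ for a fixed $M$, the transcript has a positive bounded density $F_\tau(M)$, with respect to a measure that does not depend on $M$. Put $\hat Z=\mathbb E[Z\mid M,\tau]$.

**Definition 3.1.** *An observation has cost $m$ if there are a set of "regular" transcripts and symmetric operators $0\preceq\Gamma_\tau\preceq I$ on $\mathbb R^{N\times k}$, with $\Gamma_\tau=0$ for irregular $\tau$, such that:*

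*(a) For regular $\tau$ and $\|M\|_F\le R$,*
$$\|\nabla^2\log F_\tau(M)+\Gamma_\tau\|\le R^{-2}\qquad\text{and}\qquad\operatorname{Cov}(Z\mid M,\tau)\preceq2I.$$

*(b) Under $P_r$, we have $\Pr[\tau\text{ is irregular}]\le1/k$, $\ \mathbb E\|\hat Z\|_F^2\le m$ and $\mathbb E\operatorname{tr}\Gamma_\tau\le m$.*

**Lemma 3.2. (Counting spikes)** *There is an absolute constant $\delta_0>0$ with the following property. Let $k\ge1/\delta_0$ and $\alpha\in(0,1]$. For every observation of cost $m\le\delta_0k^2/\alpha^2$ and every function $D$ of the transcript,*
$$\sum_{\ell\in\{r-1,r,r+1\}}P_\ell[D(\tau)\ne\ell]\ge\delta_0.$$

Suppose that the lemma is false. Then there is a sequence of counterexamples along which
$$k\to\infty,\qquad\alpha^2m=o(k^2),\qquad P_\ell[D(\tau)\ne\ell]\to0\quad\text{for }\ell=r-1,r,r+1.\tag{3.1}$$
We may assume $m\ge1$. In Sections 3.2 and 3.3 we work along this sequence, under $P_r$, and drop the subscript $\tau$.

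We write $Y=O_P(b)$ if $Y/b$ is bounded in probability, and $Y=o_P(b)$ if $Y/b\to0$ in probability. By Markov's inequality, a nonnegative variable is $O_P(b)$ whenever one of its conditional expectations is. Events of probability $1-o(1)$ may be assumed in such bounds.

The symmetry we use is the following. For any fixed $O\in O(r)$, replacing $(X,U)$ by $(XO,UO)$ leaves $M$ unchanged and preserves the joint law of $(X,U,Z,\tau)$. In particular, the spikes are exchangeable.

### 3.2 Interaction lemmas

The first lemma says that the observation sees little of any one spike. For $y\in\mathbb R^k$, let
$$\psi(y)=\sum_{a\le N}\|e_ay^T\|_\Gamma^2.$$
This is a positive semidefinite quadratic form in $y$, with trace $\operatorname{tr}\Gamma$. Let $\chi$ be the indicator of $\|U\|\le2$.

**Lemma 3.3.** *Let $\mathcal H$ be any $\sigma$-field for which $U$ and $\tau$ are measurable, and let $v=\sqrt\alpha\,\mathbb E[Z\mid\mathcal H]\,u_1$. Then*
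$$\mathbb E\,\chi\psi(u_1)=O(m/k),\qquad\mathbb E\,\chi\|vu_1^T\|_\Gamma^2=O(\alpha m/k),\qquad\mathbb E\,\chi\sum_{j\le k}\|ve_j^T\|_\Gamma^2=O(\alpha m).$$

*Proof.* When $\chi=1$, we have $\sum_i\psi(u_i)\le4\operatorname{tr}\Gamma$ and $\sum_i|\hat Zu_i|^2\le4\|\hat Z\|_F^2$. By exchangeability,
$$\mathbb E\,\chi\psi(u_1)\le4m/r,\qquad\mathbb E\,\chi|\hat Zu_1|^2\le4m/r.$$
By Jensen's inequality, it suffices to prove the other two bounds with $\sqrt\alpha Zu_1$ in place of $v$.

Condition on $(X,U,\tau)$, with $\tau$ regular, $\chi=1$ and $\|M\|_F\le R$. The vector $Zu_1$ has mean $\hat Zu_1$ and covariance at most $8I$. So for any $y$,
$$\mathbb E\big[\|Zu_1y^T\|_\Gamma^2\mid X,U,\tau\big]\le|\hat Zu_1|^2|y|^2+8\psi(y).$$
Take $y=u_1$ for the second bound, and sum over $y=e_j$ for the third.

Irregular transcripts contribute nothing. Since $Z$ is independent of $M$, the event $\|M\|_F>R$ contributes at most $16\alpha k\,\mathbb E\|Z\|_F^2\cdot d^{-3}=O(\alpha/k)$. ∎

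Let $X_-$ and $U_-$ be $X$ and $U$ without their first columns, and let $W=M-\Delta_1$. We now resample the first spike. Let $(x',u',A')$ be a conditionally independent copy of $(x_1,u_1,A)$ given $(X_-,U_-,\tau)$, and put $\Delta'=\sqrt\alpha\,x'u'^T$.

For any $N\times k$ matrix $\Delta$, define the $r\times r$ matrix
$$B_\Delta=\sqrt\alpha\,X^T\Gamma(\Delta)U.$$
Its $(1,1)$ entry is $\langle\Delta_1,\Gamma(\Delta)\rangle$, and its trace is $\langle M,\Gamma(\Delta)\rangle$.

**Lemma 3.4.** *We have $\|B_{\Delta'}\|_F=o_P(k)$ and $\operatorname{tr}B_{\Delta'}=O_P(k)$.*

*Proof.* The tuples $(X_-,U_-,\tau,\Delta')$ and $(X_-,U_-,\tau,\Delta_1)$ have the same law. Also $\operatorname{tr}B_{\Delta'}=\langle W,\Gamma(\Delta')\rangle+(B_{\Delta'})_{11}$. Since $\|U\|=O_P(1)$ and $\alpha^2m=o(k^2)$, it suffices to prove
$$\alpha\|X_-^T\Gamma(\Delta_1)\|_F^2=O_P(\alpha^2m),\tag{3.2}$$
$$\langle W,\Gamma(\Delta_1)\rangle=O_P(k),\tag{3.3}$$
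$$\alpha|x_1^T\Gamma(\Delta')|^2=O_P(\alpha^2m).\tag{3.4}$$

*A decomposition.* The transcript depends on $(X,U,Z)$ only through $A$. Hence, given $(A,U,\tau)$, the rows of $X$ are independent Gaussians with covariance $K=(I+\alpha U^TU)^{-1}$, and $X$ has mean
$$\bar X=\sqrt\alpha\,A(I+\alpha UU^T)^{-1}U=\sqrt\alpha\,\mathbb E[Z\mid A,U,\tau]\,U.$$
Write $\bar x_i$ for the columns of $\bar X$. Lemma 3.3 applies with $v=\bar x_1$. Regressing the other columns on the first gives
$$x_1=\bar x_1+\xi,\qquad X_-=\bar X_-+\xi c^T+\Xi,\qquad c=(K_{i1}/K_{11})_{i\ge2}.$$
Given $(A,U,\tau)$, the variables $\xi$ and $\Xi$ are independent centred Gaussians. The covariance of $\xi$ is at most $I$, and $\Xi$ has independent rows with a common covariance at most $I$.

We work on the event $\mathcal E=\{\|U\|\le2,\ \|A\|\le2\sqrt N\}$, which is determined by $(A,U)$ and has probability $1-o(1)$. On this event $(1+4\alpha)^{-1}I\preceq K\preceq I$, so
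$$|c|\le4\alpha,\qquad\|\bar X\|\le4\sqrt{\alpha N},\qquad\|\bar X\|_F\le4\sqrt{\alpha Nk}.$$
Moreover $|\xi|^2=O_P(N)$ and $\|\Delta_1\|_F^2=O_P(\alpha N)$.

*Proof of (3.2).* We have
$$\mathbb E\big[\|\Delta_1\|_\Gamma^2\mid A,U,\tau\big]\le\alpha\big(\|\bar x_1u_1^T\|_\Gamma^2+\psi(u_1)\big),$$
so $\|\Delta_1\|_\Gamma^2=O_P(\alpha m/k)$ by Lemma 3.3. Split $X_-$ into its three parts. In the term with $\bar X_-$, also split $x_1$, and bound $\bar X_-$ by $\bar X$. Three of the four resulting terms satisfy
$$\mathbb E\big[\alpha\|\Xi^T\Gamma(\Delta_1)\|_F^2\mid A,U,\tau,x_1\big]\le\alpha r\|\Delta_1\|_\Gamma^2=O_P(\alpha^2m),$$
$$\alpha\|c\,\xi^T\Gamma(\Delta_1)\|_F^2\le\alpha|c|^2|\xi|^2\|\Delta_1\|_\Gamma^2=O_P(\alpha^4Nm/k),$$
$$\alpha^2\|\bar X^T\Gamma(\bar x_1u_1^T)\|_F^2\le\alpha^2\|\bar X\|^2\|\bar x_1u_1^T\|_\Gamma^2=O_P(\alpha^4Nm/k).$$
All three are $O_P(\alpha^2m)$.

The fourth term is $\alpha^2\|\bar X^T\Gamma(\xi u_1^T)\|_F^2$. As $\Gamma$ is symmetric, the $(i,j)$ entry of $\bar X^T\Gamma(\xi u_1^T)$ equals $\xi^T\Gamma(\bar x_ie_j^T)u_1$. So the conditional expectation of this term, given $(A,U,\tau)$, is at most $\alpha^2J_1$, where
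$$J_l=\sum_{i\le r}\sum_{j\le k}|\Gamma(\bar x_ie_j^T)u_l|^2.$$
By exchangeability and Lemma 3.3,
$$\mathbb E\,\chi J_1=\frac1r\,\mathbb E\,\chi\sum_lJ_l\le\frac4r\,\mathbb E\,\chi\sum_{i,j}\|\bar x_ie_j^T\|_\Gamma^2=O(\alpha m).$$
This proves (3.2).

*Proof of (3.3).* Put $\bar\Delta_i=\sqrt\alpha\,\bar x_iu_i^T$, $\bar M=\sum_i\bar\Delta_i$ and $\bar W=\bar M-\bar\Delta_1$. On $\mathcal E$, both $\|\bar M\|_F$ and $\|\bar W\|_F$ are at most $8\alpha\sqrt{Nk}=O(k)$. We have
$$W=\bar W+\sqrt\alpha\,\xi(U_-c)^T+\sqrt\alpha\,\Xi U_-^T.$$
The part with $\Xi$ contributes a centred Gaussian of conditional variance at most $4\alpha\|\Delta_1\|_F^2=O_P(k)$. The middle part contributes at most $2\sqrt\alpha\,|\xi|\,|c|\,\|\Delta_1\|_F=O_P(\alpha^2N)=O_P(k)$.

It remains to bound
$$\langle\bar W,\Gamma(\Delta_1)\rangle=\sqrt\alpha\,\langle\bar W,\Gamma(\xi u_1^T)\rangle-\|\bar\Delta_1\|_\Gamma^2+\langle\bar M,\Gamma(\bar\Delta_1)\rangle.$$
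The first term is centred, with conditional variance at most $4\alpha\|\bar W\|_F^2=O(k^2)$. The second is $O(\alpha^2N)=O(k)$. For the third, Cauchy–Schwarz gives, on $\mathcal E$,
$$\sum_i|\langle\bar M,\Gamma(\bar\Delta_i)\rangle|=\sqrt\alpha\sum_i|\bar x_i^T\Gamma(\bar M)u_i|\le2\sqrt\alpha\,\|\bar X\|_F\|\bar M\|_F=O(k^2).$$
By exchangeability, $\mathbb E\,1_{\mathcal E}|\langle\bar M,\Gamma(\bar\Delta_1)\rangle|=O(k)$. This proves (3.3).

*Proof of (3.4).* Given $(A,U,X_-,\tau)$, we know $A-W=Z+\sqrt\alpha\,x_1u_1^T$. So $x_1$ is conditionally Gaussian, with covariance at most $I$ and mean
$$\mu=\sqrt\alpha\,\frac{(A-W)u_1}{1+\alpha|u_1|^2}=\sqrt\alpha\,\mathbb E[Z\mid A,U,X_-,\tau]\,u_1.$$
Lemma 3.3 applies with $v=\mu$, and $\mathbb E|\mu|^2\le\alpha\,\mathbb E|Zu_1|^2=\alpha N$. Define $\mu'$ in the same way from $(A',u')$. Then $(\mu',u',\tau)$ has the law of $(\mu,u_1,\tau)$.

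Given $(X_-,U_-,\tau,A,u_1,A',u')$, the vectors $x_1$ and $x'$ are independent Gaussians with means $\mu$ and $\mu'$. Averaging over both of them,
$$\begin{aligned}\mathbb E|x_1^T\Gamma(x'u'^T)|^2&\le|\mu^T\Gamma(\mu'u'^T)|^2+\sum_j|\Gamma(\mu e_j^T)u'|^2+\|\mu'u'^T\|_\Gamma^2+\psi(u')\\&\le(1+|\mu|^2)\|\mu'u'^T\|_\Gamma^2+|u'|^2\sum_j\|\mu e_j^T\|_\Gamma^2+\psi(u').\end{aligned}$$
The last line is $O_P(\alpha^2Nm/k+\alpha m+m/k)=O_P(m)$. Multiplying by $\alpha^2$ gives (3.4). ∎

### 3.3 Counting the spikes

*Proof of Lemma 3.2.* For a matrix $Y$, define
$$a(Y)=\int\frac{F(Y+\Delta)}{F(Y)}\,\nu(d\Delta).$$
Under $P_r$, the transcript has density $F(M)$ given $M$. It has density $a(W)F(W)$ given $W$, and $W$ is a sum of $r-1$ independent spikes. Therefore
$$\mathbb E\big[a(M)\,1_{D=r}\big]=P_{r+1}[D=r],\qquad\mathbb E\big[a(W)^{-1}\,1_{D=r}\big]=P_{r-1}[D=r].$$
By (3.1), both quantities tend to $0$, while $P_r[D=r]\to1$. Hence
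$$a(W)/a(M)\to\infty\quad\text{in probability.}\tag{3.5}$$

We now contradict this. For a constant $C_0$, let
$$\mathcal G=\{\Delta:\ \|\Delta\|_F\le R/4,\ \ \|B_\Delta\|_F\le r/4,\ \ \operatorname{tr}B_\Delta\le C_0r\}.$$
By Lemma 3.4, we can choose $C_0$ so that, far enough along the sequence, $\Pr[\Delta'\in\mathcal G]\ge0.99$.

Given $(X,U,\tau)$, the set $\mathcal G$ is fixed, and $\Delta'$ has law $F(W+\Delta)\,\nu(d\Delta)/(a(W)F(W))$. With probability at least $0.98$, this law gives $\mathcal G$ mass at least $1/2$. In that case
$$a(W)\le2\int_{\mathcal G}\frac{F(W+\Delta)}{F(W)}\,\nu(d\Delta).\tag{3.6}$$

With probability $1-o(1)$, the transcript is regular and $\|W\|_F,\|\Delta_1\|_F\le R/4$. For $\Delta\in\mathcal G$, integrate the Hessian bound of Definition 3.1(a) over the parallelogram at $W$ with sides $\Delta_1$ and $\Delta$. This gives
$$\frac{F(W+\Delta)}{F(W)}\le2\,e^{\langle\Delta_1,\Gamma(\Delta)\rangle}\,\frac{F(M+\Delta)}{F(M)}.\tag{3.7}$$

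Let $\pi(d\Delta)=F(M+\Delta)\,\nu(d\Delta)/(a(M)F(M))$. This is a probability measure that depends only on $(M,\tau)$. Together, (3.6) and (3.7) give
$$\frac{a(W)}{a(M)}\le4Q,\qquad Q=\int_{\mathcal G}e^{(B_\Delta)_{11}}\,\pi(d\Delta).$$

Now replace $(X,U)$ by $(XO,UO)$, where $O$ is uniformly random in $O(r)$. This preserves the joint law and fixes $\pi$. It replaces $B_\Delta$ by $O^TB_\Delta O$, so it also fixes $\mathcal G$. The entry $(B_\Delta)_{11}$ becomes $w^TB_\Delta w$ for a uniformly random unit vector $w$. By Fact 2.2,
$$\mathbb E\,Q=\mathbb E\int_{\mathcal G}\mathbb E_w\,e^{w^TB_\Delta w}\,\pi(d\Delta)\le e^{C_0+1}.$$
Hence $a(W)/a(M)\le400\,e^{C_0+1}$ with probability at least $0.9$, contradicting (3.5). ∎

### 3.4 Adaptive measurements

*Proof of Theorem 1.1.* By Lemma 3.1, a correct output on $\mathrm{sym}(A)$ determines $\ell$, except with probability $e^{-\Omega(k)}$. Run a constant number of independent copies of the algorithm and take the majority value of $\ell$. For large $k$, the three error probabilities then sum to less than $\delta_0$. Fix a random string for which this remains true.

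We obtain a deterministic algorithm that makes $m$ adaptive measurements of $A$, where $m$ is a constant times the original number. We may assume that $m\le d$, that exactly $m$ measurements are made, and that the queries $Q_1,\dots,Q_m$ are orthonormal.

Let $\tau=(y_1,\dots,y_m)$ be the answers. They determine the queries. For fixed $M$, the variables $y_j-\langle Q_j,M\rangle$ are independent standard Gaussians, so
$$F_\tau(M)=(2\pi)^{-m/2}\exp\Big(-\tfrac12\sum_j(y_j-\langle Q_j,M\rangle)^2\Big).$$
Call every transcript regular, and let $\Gamma_\tau$ be the orthogonal projection onto the span of the queries. Then $\nabla^2\log F_\tau=-\Gamma_\tau$.

Given $(M,\tau)$, the matrix $Z$ has mean $\sum_j(y_j-\langle Q_j,M\rangle)Q_j$ and covariance $I-\Gamma_\tau$. So the observation has cost $m$, and Lemma 3.2 gives $m>\delta_0k^2/\alpha^2$. ∎

## 4 Lower bound for multi-pass streams

In this section we prove Theorem 1.2. Let $T=16^J$ be the largest power of 16 with $T^2\le n$. Then $J=\Theta(\log n)$. Since $n\ge(k/\epsilon)^C$, we may assume that $T$ exceeds any desired fixed power of $d$. We identify $N\times k$ matrices with vectors in $\mathbb R^d$.

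Let $G_1,\dots,G_T$ be independent standard Gaussians in $\mathbb R^d$, independent of $(X,U)$, and set
$$V_t=G_t+M/\sqrt T,\qquad Z=\sum_tG_t/\sqrt T,\qquad A=\sum_tV_t/\sqrt T=M+Z.$$
We have $V_t=A/\sqrt T+(G_t-Z/\sqrt T)$, and the terms in parentheses are jointly independent of $(X,U,Z)$. So any function of $V_1,\dots,V_T$ is a randomized function of $A$ in the sense of Section 3.1.

For $t=1,\dots,T$, the stream adds the entries of $\mathrm{sym}(TV_t)$, rounded to integers and clipped to $[-T^2,T^2]$. There are $2dT\le n$ updates. Clipping occurs with probability $O(d/T)$. If it does not occur, the final matrix is $T^{3/2}\,\mathrm{sym}(\tilde A)$ with $\|\tilde A-A\|\le\sqrt{d/T}\le1$.

As in Section 3.4, we run a constant number of copies in parallel and fix the random string. We obtain a deterministic algorithm whose three errors in estimating $\ell$ sum to less than $\delta_0$. We continue to write $S$ for its memory.

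Let $\sigma_t$ be the list, over all $p$ passes, of the memory states just after $V_t$ has been read. Let $\sigma_0$ be the list of states at the starts of the passes. Each list has $pS$ bits.

Fix a partition of $[T]$ into intervals, called blocks, of length at most $\sqrt T$. For a block $b$, put
$$\omega_b=|b|/T,\qquad Y_b=|b|^{-1/2}\sum_{t\in b}V_t,\qquad\theta_b=\sqrt{\omega_b}\,M.$$
Given $M$, we have $Y_b\sim\mathcal N(\theta_b,I)$. Also $Z=\sum_b\sqrt{\omega_b}\,(Y_b-\theta_b)$. Let $\beta_b$ be the indicator of $|Y_b|>T^{1/20}$.

The transcript $\tau$ consists of $\sigma_0$, the lists $\sigma_i$ at the right endpoints $i$ of the blocks, and the bits $\beta_b$. It determines the output.

We use the usual rectangle property. Each possible value of $\tau$ occurs exactly when, for every block $b$, the tuple $(V_t)_{t\in b}$ lies in a set $\mathcal S_b$. This set is determined by $\beta_b$ and by the state lists at the two ends of $b$. In particular, the blocks are independent given $(M,\tau)$. Define
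$$g_b=\mathbb E[Y_b-\theta_b\mid M,\tau],\qquad m_0=\sum_b\omega_b\,\mathbb E|g_b|^2,$$
where the last expectation is under $P_r$.

**Lemma 4.1.** *For every such partition, the observation $\tau$ has cost $2m_0+3$.*

*Proof.* Since $Y_b$ is a sufficient statistic for its block, $f_b(y)=\Pr[\mathcal S_b\mid Y_b=y]$ does not depend on $M$. With $\varphi$ the standard Gaussian density,
$$F_\tau(M)=\prod_b\int f_b(y)\,\varphi(y-\theta_b)\,dy.$$
We discard transcripts of probability zero, which are the same for all $M$. Differentiating twice, and using the conditional independence of the blocks, gives
$$I+\nabla^2\log F_\tau(M)=\sum_b\omega_b\operatorname{Cov}(Y_b\mid M,\tau)=\operatorname{Cov}(Z\mid M,\tau).\tag{4.1}$$
Take traces in the second equality and apply the law of total variance. Both $Z$ and $Y_b-\theta_b$ are standard Gaussian, so $\mathbb E\|\hat Z\|_F^2=m_0$.

Let $\eta=R^{-2}/10$, and write $\mathbb E_0$ for expectation when $M=0$. Suppose that all $\beta_b$ vanish and $\|M\|_F\le R$. Then $|\theta_b|\le RT^{-1/4}$. The laws of $Y_b$ given $\tau$, under $M$ and under $0$, are supported on the ball of radius $T^{1/20}$. Their density ratio lies in $\exp(\pm2RT^{-1/5})$. Consequently,

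(∗) their means, second-moment matrices and covariance matrices differ in norm by $O(RT^{-1/10})\le\eta/2$.

Call $\tau$ regular if all $\beta_b$ vanish and $\big\|\sum_b\omega_b\mathbb E_0[Y_bY_b^T\mid\tau]-I\big\|\le\eta$. For regular $\tau$, set
$$h_b=\mathbb E_0[Y_b\mid\tau],\qquad\Gamma_\tau=\frac1{1+\eta}\sum_b\omega_bh_bh_b^T.$$
Since $h_bh_b^T\preceq\mathbb E_0[Y_bY_b^T\mid\tau]$, we have $0\preceq\Gamma_\tau\preceq I$. By (∗), the operator in (4.1) is within $5\eta/2$ of $I-\Gamma_\tau$ whenever $\|M\|_F\le R$. This proves Definition 3.1(a).

Next we bound the probability of an irregular transcript. Fix $M$ with $\|M\|_F\le R$. By Gaussian concentration, some $\beta_b$ is nonzero with probability at most $T\exp(-\Omega(T^{1/10}))$. Let $\Lambda=\sum_b\omega_bY_bY_b^T-I$. The $Y_b$ are independent and $\max_b\omega_b\le T^{-1/2}$, so
$$\mathbb E\|\Lambda\|_F\le R^2T^{-1/2}+O(d\,T^{-1/4}).$$
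If all $\beta_b$ vanish but $\tau$ is irregular, then (∗) gives $\|\mathbb E[\Lambda\mid M,\tau]\|\ge\eta/2$. This has probability at most $2\,\mathbb E\|\Lambda\|_F/\eta$. Adding $\Pr[\|M\|_F>R]\le d^{-3}$, the total probability is below $1/k$.

Finally, for regular $\tau$ and $\|M\|_F\le R$, (∗) gives $|h_b|\le|g_b|+1$. In all cases $\operatorname{tr}\Gamma_\tau\le d$. Hence $\mathbb E\operatorname{tr}\Gamma_\tau\le2m_0+2+d^{-2}$. ∎

**Lemma 4.2.** *Some partition into blocks of length at most $\sqrt T$ has $m_0\le4+48pS/J$.*

*Proof.* For $t\le i$, let $I_{i,t}=I(G_t;\sigma_0,\sigma_i\mid M,G_{<t})$. These numbers do not depend on the partition. By the chain rule,
$$\sum_{t\le i}I_{i,t}\le2pS\qquad\text{for every }i.\tag{4.2}$$

Consider a block $b=(i_0,i]$ of length at most $L$, and let $t\in b$. By the rectangle property, $\mathbb E[G_t\mid M,\tau]$ is a function of $(M,\sigma_{i_0},\sigma_i,\beta_b)$. The list $\sigma_{i_0}$ is in turn a function of $(M,G_{<t},\sigma_0)$. So $\mathbb E[G_t\mid M,\tau]$ is measurable with respect to $(M,G_{<t},\sigma_0,\sigma_i,\beta_b)$.

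Conditional expectation is an orthogonal projection in $L^2$. Hence, by Fact 2.3,
$$\mathbb E\,|\mathbb E[G_t\mid M,\tau]|^2\le\mathbb E\,|\mathbb E[G_t\mid M,G_{<t},\sigma_0,\sigma_i,\beta_b]|^2\le2(I_{i,t}+I'_t),$$
where $I'_t=I(G_t;\beta_b\mid M,G_{<t},\sigma_0,\sigma_i)$. The chain rule gives $\sum_{t\in b}I'_t\le1$. By the triangle inequality in $L^2$ and Cauchy–Schwarz,
$$\omega_b\,\mathbb E|g_b|^2\le\frac2T\Big(\sum_{t\in b}\sqrt{I_{i,t}+I'_t}\Big)^2\le\frac4T\Big(\sum_{t\in b}\sqrt{I_{i,t}}\Big)^2+4\omega_b.$$

Define
$$\Phi(i,L)=\sum_{j=1}^{\min(i,L)}\sqrt{j/L}\;I_{i,i-j+1},$$
which is at most $2pS$ by (4.2). Since $\sum_{j\le L}j^{-1/2}\le2\sqrt L$, Cauchy–Schwarz gives $\big(\sum_{t\in b}\sqrt{I_{i,t}}\big)^2\le2L\,\Phi(i,L)$. Summing over blocks,
$$m_0\le4+\frac{8L}T\sum_{\text{right endpoints }i}\Phi(i,L).$$

Choose $L$ uniformly from $\{4,4^2,\dots,4^J\}$, and recall that $4^J=\sqrt T$. Take as right endpoints $T$ and all $i<T$ in a uniformly random residue class modulo $L$. Given $L$, each $i<T$ is an endpoint with probability $1/L$.

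For each $j$, the sum of $\sqrt{j/L}$ over the choices $L\ge j$ is at most 2. By (4.2), $\mathbb E_L\Phi(i,L)\le4pS/J$. So the average of $m_0$ over this random partition is at most
$$4+\frac{16pS}{\sqrt T}+\frac{32pS}J\le4+\frac{48pS}J.\qquad∎$$

*Proof of Theorem 1.2.* By Lemmas 4.1 and 4.2, the algorithm's estimate of $\ell$ is a function of an observation of cost at most $11+96pS/J$. By Lemma 3.2, this cost exceeds $\delta_0k^2/\alpha^2$. For large $k$, we conclude that $pS=\Omega(Jk^2/\alpha^2)=\Omega(k^2\epsilon^{-2}\log n)$. ∎

## 5 Heavy eigenvalues in two passes

In this section we prove Theorem 1.3. Here $A$ is again the $n\times n$ input. The algorithm applies the two-pass range finder of [HMT11] to the sketch of [AN13], without ever storing that sketch.

We first note a standard consequence of Fact 2.4. Let $\zeta=\|B-B_q\|_F^2/q$. The matrix $B(B^TB+\zeta I)^{-1/2}$, with a pseudoinverse if $\zeta=0$, has operator norm at most 1 and squared Frobenius norm at most $2q$. So with probability $0.99$,
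$$\pm(B^TG^TGB-B^TB)\preceq3\gamma(B^TB+\zeta I).\tag{5.1}$$

*Proof of Theorem 1.3.* Let $q=C_1k$ for a large constant $C_1$, and let $\gamma=\epsilon/100$. Draw independent matrices $G$ and $H$ as in Fact 2.4, with $t=O(q/\epsilon^2)$ rows. Put $\Psi=GAH^T$ for part (a) and $\Psi=GAG^T$ for part (b). Draw a further sign matrix $\Omega$, with $t$ columns and $O(q)$ rows, as in Fact 2.4 with accuracy $1/6$.

The first pass computes $Y=\Psi\Omega^T$, and the second computes $Y^T\Psi$. Each takes $O(tq)=O(k^2/\epsilon^2)$ measurements. With the normalizations removed, these are integers of $O(\log(n/\epsilon))$ bits.

The two results determine $P\Psi$, where $P$ is the orthogonal projection onto the column space of $Y$. By (5.1) with $B=\Psi^T$, we have $YY^T\succeq\frac12(\Psi\Psi^T-\zeta I)$. Testing this on vectors in the kernel of $P$ gives
$$\|(I-P)\Psi\|^2\le\|\Psi-\Psi_q\|_F^2/q.\tag{5.2}$$
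Each use of Fact 2.4 or of Markov's inequality below fails with probability at most $0.01$. The implicit constants do not depend on $C_1$.

*(a)* By Markov's inequality, $\|G(A-A_k)\|_F^2$ and $\|G(A-A_k)H^T\|_F^2$ are $O(\mathrm{tail}_2^2)$. Hence so are the squared rank-$q$ residuals of $GA$ and $\Psi$. Apply (5.1) to $G$ with $B=A$, and then to $H$ with $B=(GA)^T$. This gives
$$|s_i(\Psi)^2-s_i(A)^2|\le\epsilon s_i(A)^2+O(\mathrm{tail}_2^2/q).$$
Since $\Psi^T\Psi=\Psi^TP\Psi+\Psi^T(I-P)\Psi$, (5.2) gives $|s_i(P\Psi)^2-s_i(\Psi)^2|=O(\mathrm{tail}_2^2/q)$. We output $s_i(P\Psi)$.

*(b)* Let $E=A-A_q$ and $|E|=(E^2)^{1/2}$. Then $\|E\|\le2\,\mathrm{tail}_1/q$ and $\operatorname{tr}|E|\le\mathrm{tail}_1$. Fact 2.4 with $B=|E|^{1/2}$ gives
$$\|GEG^T\|\le\|G|E|G^T\|=O(\mathrm{tail}_1/q).$$
By Fact 2.4 again, $G$ preserves squared lengths on the range of $A_q$ up to a factor $1\pm2\gamma$. Ostrowski's theorem [HJ13, Theorem 4.5.9] then gives $\lambda_i^\pm(GA_qG^T)=(1\pm2\gamma)\lambda_i^\pm(A_q)$. By Weyl's inequality,
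$$|\lambda_i^\pm(\Psi)-\lambda_i^\pm(A)|\le\epsilon\lambda_i^\pm(A)+O(\mathrm{tail}_1/q).$$

Next, $\sum_{i>k}s_i(\Psi)\le\operatorname{tr}(G|A-A_k|G^T)=O(\mathrm{tail}_1)$ by Markov's inequality. So $s_{q+1}(\Psi)=O(\mathrm{tail}_1/q)$ and $\|\Psi-\Psi_q\|_F^2=O(\mathrm{tail}_1^2/q)$. By (5.2),
$$\|\Psi-P\Psi P\|\le2\|(I-P)\Psi\|=O(\mathrm{tail}_1/q).$$
We output $\lambda_i^\pm(P\Psi P)$.

In both parts, a large enough $C_1$ gives the stated error. ∎

## A Two Gaussian estimates

Both estimates are standard. We include the proofs for completeness.

*Proof of Fact 2.2.* Let $B_0$ be the traceless symmetric part of $B$, with eigenvalues $b_i$. Then $w^TBw=\operatorname{tr}(B)/r+w^TB_0w$ and $\sum_ib_i^2\le r^2/16$.

Write a standard Gaussian vector as $g=|g|w$, where $|g|$ is independent of $w$ and $\mathbb E|g|^2=r$. By Jensen's inequality,
$$\mathbb E\,e^{w^TB_0w}\le\mathbb E\,e^{g^TB_0g/r}=\prod_i(1-2b_i/r)^{-1/2}\le\exp\Big(\sum_i\big(b_i/r+2b_i^2/r^2\big)\Big)\le e^{1/8}.$$
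We used $\sum_ib_i=0$ and $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. ∎

*Proof of Fact 2.3.* Let a probability measure have mean $g$. The variational formula for relative entropy, with test function $\langle g,\cdot\rangle$, shows that its divergence from the standard Gaussian is at least $|g|^2-|g|^2/2$.

Apply this to the law of $G$ given $(\Theta_0,\Theta)$, and average. The average divergence is $I(G;\Theta_0,\Theta)$, which equals $I(G;\Theta\mid\Theta_0)$ because $G$ is independent of $\Theta_0$. ∎
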